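\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\VCU}{\mathrm{VC}_{\U}}
\newcommand{\RU}{\mathrm{R}_{\U}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\RERM}{\operatorname{RERM}}
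\newcommand{\LAG}{\Lambda_{\mathrm{AG}}}

\title{A Short Proof of Semi-Supervised Adversarially Robust PAC Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit semi-supervised PAC learning under test-time attacks. Attias, Hanneke and Mansour
proved that a learner who has as many \emph{unlabeled} examples as a supervised learner would
need can make do with a number of \emph{labels} that is nearly linear in the dimension $\VCU$.
The existing proofs go through the one-inclusion graph, and then convert its leave-one-out
guarantee into a high-probability one. We give a proof from first principles in about a page. It
counts the subsets of one sample that are shattered by the version space of another, and uses only
inclusion--exclusion, the bound $1-c\le e^{-c}$, and the inequalities of Jensen and Markov. The
unlabeled sample size is that of the original theorem, and the labeled sample size is smaller by a
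logarithmic factor.
\end{abstract}

\section{Introduction}

A classifier is adversarially robust if it remains correct when its input is perturbed at test
time. Learning such a classifier can take many more examples than learning one that is merely
accurate on the same distribution. Attias, Hanneke and Mansour \cite{AHM} showed that the additional
examples do not need labels. We ask how directly this can be proved.

The model is specified by a class $\cH\subseteq\{0,1\}^\X$ and, for each $x\in\X$, a set
$\U(x)\ni x$ of allowed perturbations. A classifier is \emph{robustly correct} on $(x,y)$ if it
equals $y$ throughout $\U(x)$. The learner receives $m_l$ labeled and $m_u$ unlabeled examples from
an unknown distribution, and has to be robustly correct on most future examples.

\paragraph{Background.}
The number of labels is governed by a dimension due to Montasser, Hanneke and Srebro \cite{MHS}.

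\begin{definition}[$\VCU$-dimension]
A class $V\subseteq\cH$ \emph{$\U$-shatters} a finite set $I\subseteq\X$ if for every labeling
$\sigma:I\to\{0,1\}$ some $h\in V$ is robustly correct on all of the examples $(x,\sigma(x))$,
$x\in I$. In particular, $V$ $\U$-shatters the empty set exactly when $V\ne\emptyset$. The largest
size of a set that $\cH$ $\U$-shatters is denoted by $\VCU(\cH)$.
\end{definition}

This dimension never exceeds $\VC(\cH)$, and it can be zero when $\VC(\cH)$ is infinite. The main
theorem of \cite{AHM} (Theorem 4.2 there) says that in the realizable case, robust error $\epsilon$
is achieved with confidence $1-\delta$ from
\begin{equation}\label{eq:original}
m_l=\cO\Big(\frac{\VCU(\cH)}{\epsilon}\log^2\frac{\VCU(\cH)}{\epsilon}
+\frac1\epsilon\log\frac1\delta\Big),\qquad
m_u=\LAG\Big(1,\frac\epsilon3,\frac\delta2,\cH,\U,\frac\epsilon3\Big),
\end{equation}
where $\LAG$ is the supervised sample complexity (see Section~\ref{sec:prelim}). Their algorithm,
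GRASS, has two stages. It first uses the labels to find a classifier $h_1$ with small
\emph{non-robust} error. It then labels the unlabeled data with $h_1$ and calls a supervised robust
learner.

The analysis of the second stage takes a few lines. The difficulty is in the first stage, where
proper learners can fail, and for which \cite{AHM} invoke the learnability theorem for partial
concept classes \cite{AHHM}. That theorem is proved by bounding the density of one-inclusion graphs,
orienting these graphs to get a leave-one-out bound \cite{HLW}, boosting the resulting weak learner,
and applying a generalization bound for sample compression. The shortest alternative we know is that
of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ}. It keeps the density and
orientation theorems, and replaces the last two steps by concentration bounds for a reverse
martingale and a forward martingale.

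\paragraph{Main contributions.}
\begin{itemize}
\item In Sections~\ref{sec:warmup} and~\ref{sec:realizable} we prove \eqref{eq:original}, with
explicit constants and with $\log(1/\epsilon)$ in place of $\log^2(\VCU(\cH)/\epsilon)$. The
classifier $h_1$ is given by a formula. Its analysis needs no graph, orientation, leave-one-out
argument, boosting or compression, and it does not use Sauer's lemma. The entire proof is
Lemma~\ref{lem:split} together with Appendix~\ref{app:realizable}.

\item In Section~\ref{sec:agnostic} we add weights to the same argument, and recover the agnostic
guarantee of \cite[Theorem 5.1]{AHM}.

\item Substituting a particular supervised learner, \cite[Theorem 4.4]{AHM} obtains
$m_u=\tilde\cO((\VC\cdot\VC^*+\log(1/\delta))/\epsilon)$, where $\VC^*$ is the dual VC dimension.
Theorem~\ref{thm:explicit} gives this consequence without the factor $\VC^*$. The supervised learner
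used for it, and the method of its analysis, come from \cite{HS,ACSZ}. We include a full proof in
Appendix~\ref{app:supervised}, on which the main theorem does not depend.
\end{itemize}
The lower bounds in \cite{AHM} are separate results, and we do not revisit them.

\paragraph{Related work.}
\textit{Adversarially robust learning.}
VC classes were shown to be robustly learnable in \cite{MHS}. Montasser \cite{M26} and Hanneke and
Shaeiri \cite{HS} recently reduced the sample complexity to linear in $\VC(\cH)$. Ashtiani, Pathak
and Urner \cite{APU} give simple semi-supervised learners in a relaxed model with tolerance. The
two-stage scheme that we follow is that of \cite{AHM}, and it has a non-robust precursor in
\cite{USB}.

\noindent\textit{Partial concept classes.}
The optimal sample complexity is determined in \cite{ACSZ} for the realizable case and by Zou
\cite{Zou} for the agnostic case. Used in the first stage of GRASS, these results give label bounds
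without our factor $\log(1/\epsilon)$. Our contribution is therefore the proof, and not the rate.

\noindent\textit{Counting shattered sets.}
Lemma~\ref{lem:split} is the inductive step of Pajor's form of Sauer's lemma \cite{Pajor}. Alon,
Hanneke, Holzman and Moran \cite{AHHM} turn it into a halving algorithm on a fixed finite domain, in
order to disambiguate partial classes. The probability that a version space shatters a random tuple
is used for active learning in \cite{Han12}, and for prediction with abstention in \cite{GHMS};
weighted and empirical versions appear in \cite{YB,BEGNY}. Wu and Szpankowski \cite{WS} construct
sequential covers by dividing probability between the two labels according to the cubes that survive.
Passing from a sequential guarantee to a PAC guarantee by a supermartingale goes back to Littlestone
\cite{Lit}. The step that is new, as far as we know, is to let the version space and the domain
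evolve along two independent samples, and to charge the error to the rows and columns of the
resulting array of counts.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\cH\neq\emptyset$, $d=\VCU(\cH)<\infty$, $\epsilon,\delta\in(0,1)$, and $\D$ is a
distribution on $\X\times\{0,1\}$ with marginal $\D_\X$. As usual, all quantities are assumed to be
measurable, and logarithms inside $\cO(\cdot)$ are taken to be at least $1$. The robust loss and
robust risk of $f:\X\to\{0,1\}$ are
\[
\ell_\U(f;x,y)=\sup_{z\in\U(x)}\I[f(z)\ne y],\qquad
\RU(f;\D)=\E_{(x,y)\sim\D}\,\ell_\U(f;x,y).
\]
Put $\RU(\cH;\D)=\inf_{h\in\cH}\RU(h;\D)$, and call $\D$ \emph{robustly realizable} if this is zero.

A \emph{randomized classifier} $q$ gives the point $x$ the label $y$ with probability $q(y\mid x)$.
Its non-robust error is $\err(q)=\E_{(x,y)\sim\D}[1-q(y\mid x)]$. For an ordinary classifier this is
the 0-1 risk.

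\paragraph{Supervised sample complexity.}
We write $\LAG(1,\epsilon,\delta,\cH,\U,\eta)$ for the least $m$ for which some learner $\B$ has the
following property. For every $\D$ with $\RU(\cH;\D)\le\eta$, with probability more than $1-\delta$
over $S\sim\D^m$,
\[
\RU(\B(S);\D)\le\RU(\cH;\D)+\epsilon .
\]
The notation is from \cite{AHM}, where the first argument records the approximation factor.

\paragraph{Binomial sums.}
Let $\binom{n}{\le d}=\sum_{j\le d}\binom nj$. For $0<\lambda\le1$ the binomial theorem gives
\begin{equation}\label{eq:binom}
\binom n{\le d}\le\lambda^{-d}(1+\lambda)^n\le\lambda^{-d}e^{\lambda n}.
\end{equation}

\section{Warm-up: knowing the test points}\label{sec:warmup}

In this section we introduce the count on which the proof is based, and recall how it is used when
the test points are known in advance. For $V\subseteq\cH$ and a finite set $G\subseteq\X$, let
\[
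\Phi(V,G)=\big|\{I\subseteq G: V\text{ $\U$-shatters }I\}\big|,\qquad
V^{x,y}=\{h\in V:\ell_\U(h;x,y)=0\}.
\]
The count $\Phi$ is nondecreasing in each argument. It is at most $\binom{|G|}{\le d}$ by the
definition of $d$, and it is at least $1$ when $V\ne\emptyset$.

\begin{lemma}\label{lem:split}
For every $x\in\X$, we have $\ \Phi(V^{x,0},G)+\Phi(V^{x,1},G)\le\Phi(V,G\cup\{x\})$.
\end{lemma}

\begin{proof}
Let $\mathcal S_y$ be the family of subsets of $G$ that $V^{x,y}$ $\U$-shatters. None of them
contains $x$, because every $h\in V^{x,y}$ has $h(x)=y$. The class $V$ $\U$-shatters every
$I\in\mathcal S_0\cup\mathcal S_1$, and also $I\cup\{x\}$ for every
$I\in\mathcal S_0\cap\mathcal S_1$. These are $|\mathcal S_0|+|\mathcal S_1|$ distinct subsets of
$G\cup\{x\}$.
\end{proof}

Suppose that a robustly realizable sequence of examples arrives, with all points in a known set $G$.
Let $V$ consist of the hypotheses that have been robustly correct so far, and predict at $x$ the
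label $y$ for which $\Phi(V^{x,y},G)$ is larger. Since $G\cup\{x\}=G$, every mistake at least halves
$\Phi(V,G)$, so there are at most $\log_2\binom{|G|}{\le d}$ mistakes. This is the halving argument
of \cite{AHHM}. It does not apply as it stands in the PAC model, where the test point is usually
outside any set $G$ that the learner has seen.

\section{Semi-supervised sample complexity}\label{sec:realizable}

In this section we give the learner and state its guarantees in the realizable case. Steps 3 and 4
are those of GRASS. Steps 1 and 2 implement its first stage.

\begin{algorithm}[H]
\caption{GRASS with a counting learner}\label{alg:main}
\textbf{Input:} Labeled examples $((x_i,y_i))_{i=1}^{2n}\sim\D^{2n}$, and an independent unlabeled
sample $S^u_\X\sim\D_\X^{m_u}$.\\
\textbf{Algorithm used:} A supervised robust learner $\B$.
\begin{enumerate}
\item For $0\le s,t\le n$, let
\[
V_s=\{h\in\cH:\ell_\U(h;x_i,y_i)=0\text{ for all }i\le s\},\qquad
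G_t=\{x_{n+1},\dots,x_{n+t}\}.
\]
\item Reading $0/0$ as $1/2$, define the randomized classifiers
\[
q_{s,t}(y\mid x)=\frac{\Phi(V_s^{x,y},G_t)}{\Phi(V_s^{x,0},G_t)+\Phi(V_s^{x,1},G_t)},\qquad
q=\frac1{n^2}\sum_{s,t=0}^{n-1}q_{s,t}.
\]
Let $h_1(x)=\I[q(1\mid x)\ge1/2]$.
\item Attach the label $h_1(x)$ to each point $x$ of $S^u_\X$.
\item Run $\B$ on the resulting sample, and call its output $h_2$.
\end{enumerate}
\textbf{Output:} $h_2$.
\end{algorithm}

\paragraph{Algorithm motivation.}
By Lemma~\ref{lem:split}, there are only two ways for $q_{s,t}$ to do badly on a fresh example
$(x,y)$. Either imposing the constraint $(x,y)$ on $V_s$ makes the count drop, as in the warm-up, or
adding the point $x$ to $G_t$ makes the count rise. Along a single sequence of examples, drops and
rises could cancel forever. We separate them by using two samples. In the array
$(\Phi(V_s,G_t))_{s,t}$ the count only drops as $s$ grows, and only rises as $t$ grows.

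\paragraph{Algorithm outline and guarantees.}
All entries of the array lie between $1$ and $N=\binom n{\le d}$. Hence the relative changes along
any one row or column add up to at most $\ln N$. The error of $q_{s,t}$ is at most the expected
relative change in the $s$ direction plus that in the $t$ direction. There are $2n$ rows and columns
and $n^2$ classifiers, so we expect their average error to be at most about $(2\ln N)/n$. The next
proposition confirms this, with an exponential tail. (It is proved in
Appendix~\ref{app:realizable}, together with Theorem~\ref{thm:main}.)

\begin{proposition}\label{prop:count}
If $\D$ is robustly realizable, then
\[
\E\exp\Big(\frac n2\err(q)\Big)\le\binom n{\le d}.
\]
Consequently, if $\gamma\in(0,1)$ and $n\ge\frac8\gamma\big(d\ln\frac8\gamma+\ln\frac1\delta\big)$,
then $\err(h_1)\le\gamma$ with probability at least $1-\delta$.
\end{proposition}

Changing a $\gamma$ fraction of the labels changes every robust risk by at most $\gamma$. Taking
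$\gamma=\epsilon/3$ gives the main theorem.

\begin{theorem}\label{thm:main}
For any $\cH$ and $\U$, run Algorithm~\ref{alg:main} with
\[
m_l=2n=2\left\lceil\frac{24}\epsilon\Big(\VCU(\cH)\ln\frac{24}\epsilon+\ln\frac2\delta\Big)
\right\rceil,\qquad
m_u=\LAG\Big(1,\frac\epsilon3,\frac\delta2,\cH,\U,\frac\epsilon3\Big),
\]
and with a learner $\B$ that attains this value of $\LAG$. For every robustly realizable $\D$, we have
$\RU(h_2;\D)\le\epsilon$ with probability more than $1-\delta$.
\end{theorem}

\begin{remark}
Proposition~\ref{prop:count} also gives the upper bound of \cite[Theorem 6.2]{AHM} on learning with
the 0-1 loss under robust realizability. Its proof applies unchanged to any partial concept class of
VC dimension $d$, with $V^{x,y}=\{h\in V:h(x)=y\}$.
\end{remark}

Choosing for $\B$ the bagging learner of \cite{HS} makes the unlabeled sample size explicit. (The
proof is in Appendix~\ref{app:supervised}.)

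\begin{theorem}\label{thm:explicit}
For any $\U$ and any $\cH$ of finite VC dimension, there is a learner $\B$ with which
Algorithm~\ref{alg:main} achieves the guarantee of Theorem~\ref{thm:main} using
\[
m_l=\cO\Big(\frac{\VCU(\cH)}\epsilon\log\frac1\epsilon+\frac1\epsilon\log\frac1\delta\Big),\qquad
m_u=\cO\Big(\frac{\VC(\cH)}\epsilon+\frac1\epsilon\log\frac1\delta\Big).
\]
\end{theorem}

\section{The agnostic case}\label{sec:agnostic}

Without realizability $V_s$ may be empty. We therefore impose each constraint only with a small
probability $p$, in the spirit of the weighted version spaces used in online learning \cite{CFHW}.
Let $T\subseteq\{1,\dots,s\}$ contain each index independently with probability $p$, and let $\cH_T$
be the set of hypotheses in $\cH$ that are robustly correct on $(x_i,y_i)$ for all $i\in T$. Define
\[
\Psi_s(G)=\E_T\,\Phi(\cH_T,G),\qquad \Psi_s^{x,y}(G)=\E_T\,\Phi(\cH_T^{x,y},G).
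\]
We make two changes to Algorithm~\ref{alg:main}. Step 2 uses $\Psi_s^{x,y}(G_t)$ in place of
$\Phi(V_s^{x,y},G_t)$. Step 3 draws the label of each point $x$ independently from $q(\cdot\mid x)$,
since rounding could double the error. (The proof of the following theorem is in
Appendix~\ref{app:agnostic}.)

\begin{theorem}\label{thm:agnostic}
Let $\D$ be arbitrary and $\eta=\RU(\cH;\D)$. With $p=\epsilon/15$, the modified algorithm achieves
$\RU(h_2;\D)\le3\eta+\epsilon$ with probability more than $1-\delta$, using
\[
m_l=\cO\Big(\frac{\VCU(\cH)}{\epsilon^2}\log\frac1\epsilon+\frac1{\epsilon^2}\log\frac1\delta\Big),
\qquad
m_u=\LAG\Big(1,\frac\epsilon3,\frac\delta2,\cH,\U,2\eta+\frac\epsilon3\Big),
\]
and a learner $\B$ that attains this value of $\LAG$.
\end{theorem}

\paragraph{Open question.}
Can a different weighting of the shattered sets, or of the array, remove the factor
$\log(1/\epsilon)$ and so reach the optimal rate of \cite{ACSZ} by counting alone?

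\appendix

\section{Proofs for Section~\ref{sec:realizable}}\label{app:realizable}

We use one elementary fact. Let $W_j\ge0$ and $c_j\in[0,1]$ be bounded random variables adapted to a
filtration $(\F_j)$. Then
\begin{equation}\label{eq:drift}
\E[W_{j+1}\mid\F_j]=(1-c_j)W_j\ \text{ for }0\le j<n
\quad\Longrightarrow\quad
\E\big[W_n\,e^{c_0+\dots+c_{n-1}}\big]\le\E W_0 .
\end{equation}
Indeed, $(1-c)e^c\le1$, so the expectation of $W_je^{c_0+\dots+c_{j-1}}$ is nonincreasing in $j$.

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Write $N=\binom n{\le d}$ and $\Phi_{s,t}=\Phi(V_s,G_t)$. For every $h\in\cH$ we have
$\PP(V_n=\emptyset)\le n\,\RU(h;\D)$. So almost surely $V_n\neq\emptyset$, and
$1\le\Phi_{s,t}\le N$ for all $s,t$.

\smallskip\noindent\emph{One entry.}
For a fresh example $(x,y)\sim\D$, consider the ratios
\[
u=\frac{\Phi(V_s^{x,y},G_t)}{\Phi(V_s,G_t)},\qquad
v=\frac{\Phi(V_s,G_t)}{\Phi(V_s,G_t\cup\{x\})}.
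\]
Both lie in $[0,1]$, so $1-uv\le(1-u)+(1-v)$. Lemma~\ref{lem:split} gives $q_{s,t}(y\mid x)\ge uv$
(in the case $0/0$ we have $u=0$). Therefore
\begin{equation}\label{eq:cell}
\err(q_{s,t})\le a_{s,t}+b_{s,t},\qquad\text{where}\quad
a_{s,t}=\E_{(x,y)}[1-u],\quad b_{s,t}=\E_{x}[1-v].
\end{equation}
The numbers $a_{s,t}$ and $b_{s,t}$ are determined by $V_s$ and $G_t$.

\smallskip\noindent\emph{Rows.}
Fix $t$, condition on $G_t$, and reveal $(x_1,y_1),\dots,(x_n,y_n)$ in order. Since
$V_{s+1}=V_s^{x_{s+1},y_{s+1}}$ and this example is fresh, the conditional mean of $\Phi_{s+1,t}$ is
$(1-a_{s,t})\Phi_{s,t}$. Put $A_t=\sum_{s<n}a_{s,t}$. By \eqref{eq:drift},
\[
\E e^{A_t}\le\E\big[\Phi_{n,t}\,e^{A_t}\big]\le\E\Phi_{0,t}\le N .
\]

\noindent\emph{Columns.}
Fix $s$, condition on $V_s$, and reveal $x_{n+1},\dots,x_{2n}$ in order. Since
$G_{t+1}=G_t\cup\{x_{n+t+1}\}$ and this point is fresh, the conditional mean of $1/\Phi_{s,t+1}$ is
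$(1-b_{s,t})/\Phi_{s,t}$. Put $B_s=\sum_{t<n}b_{s,t}$. By \eqref{eq:drift},
\[
\E e^{B_s}\le N\,\E\big[e^{B_s}/\Phi_{s,n}\big]\le N\,\E[1/\Phi_{s,0}]\le N .
\]

\noindent\emph{Averaging.}
Summing \eqref{eq:cell} over $0\le s,t<n$ shows that $\frac n2\err(q)$ is at most the average of the
$2n$ variables $A_t$ and $B_s$. By convexity of the exponential, $\E\exp(\frac n2\err(q))\le N$.

Finally, $h_1(x)\ne y$ implies $1-q(y\mid x)\ge1/2$, so $\err(h_1)\le2\err(q)$. By Markov's
inequality and \eqref{eq:binom} with $\lambda=\gamma/8$,
\[
\PP(\err(h_1)>\gamma)\le Ne^{-\gamma n/4}\le(8/\gamma)^de^{-\gamma n/8}\le\delta. \qedhere
\]
\end{proof}

The remaining step is the reduction of \cite{AHM}. For a possibly randomized classifier $g$, draw
$(x,y)\sim\D$ and then $\tilde y\sim g(\cdot\mid x)$, and let $\D_g$ be the law of $(x,\tilde y)$.
The two examples coincide except with probability $\err(g)$. Hence
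\begin{equation}\label{eq:relabel}
|\RU(f;\D)-\RU(f;\D_g)|\le\err(g)\qquad\text{for every }f:\X\to\{0,1\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:count}, $\err(h_1)\le\epsilon/3$ with probability at least $1-\delta/2$.
Condition on a labeled sample for which this holds. The input to $\B$ is then an i.i.d.\ sample from
$\D_{h_1}$, and $\RU(\cH;\D_{h_1})\le\epsilon/3$ by \eqref{eq:relabel}. By the choice of $m_u$, we have
$\RU(h_2;\D_{h_1})\le2\epsilon/3$ with probability more than $1-\delta/2$. In that event,
\eqref{eq:relabel} gives $\RU(h_2;\D)\le\epsilon$.
\end{proof}

\section{Proofs for Section~\ref{sec:agnostic}}\label{app:agnostic}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
Let $N=\binom n{\le d}$. Fix $h\in\cH$ with $\RU(h;\D)\le\eta+p$, and let $L$ be its number of robust
errors on the first $n$ examples. If $T$ avoids these errors then $h\in\cH_T$, so
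$\Psi_s(G)\ge(1-p)^L>0$ for all $s\le n$ and all $G$. Monotonicity and Lemma~\ref{lem:split} are
preserved by averaging over $T$. Thus \eqref{eq:cell} holds with
\[
u=\frac{\Psi_s^{x,y}(G_t)}{\Psi_s(G_t)},\qquad v=\frac{\Psi_s(G_t)}{\Psi_s(G_t\cup\{x\})}.
\]
Define $A_t$ and $B_s$ as before, and let $A$ and $B$ be their respective averages. Then
$n\err(q)\le A+B$.

In a row, $\Psi_{s+1}=(1-p)\Psi_s+p\Psi_s^{x_{s+1},y_{s+1}}$. So \eqref{eq:drift} applies with
$W_s=\Psi_s(G_t)$ and $c_s=pa_{s,t}$, and gives $\E[(1-p)^Le^{pA_t}]\le N$. In a column, condition on
the first $s$ examples and apply \eqref{eq:drift} with $W_t=\Psi_s(\emptyset)/\Psi_s(G_t)$ and
$c_t=b_{s,t}$. Here $W_0=1$ and $W_n\ge1/N$, because $\Phi(V,G_n)\le N\Phi(V,\emptyset)$ for every
$V\subseteq\cH$. So $\E e^{B_s}\le N$. By convexity,
\[
\E\big[(1-p)^Le^{pA}\big]\le N,\qquad \E e^{B}\le N .
\]
Apply Markov's inequality to these two bounds, and Hoeffding's inequality to $L$. With probability at
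least $1-3Ne^{-p^2n}$,
\[
pA\le p^2n+L\ln\frac1{1-p},\qquad B\le pn,\qquad L\le(\eta+2p)n .
\]
Since $\ln\frac1{1-p}\le p+p^2$ for $p\le\frac12$, and $L\le n$, the first inequality gives
$A\le L+2pn$. Hence $\err(q)\le\eta+5p=\eta+\epsilon/3$. By \eqref{eq:binom} with $\lambda=p^2/2$,
the failure probability is at most $\delta/2$ once
$n\ge\frac2{p^2}\big(d\ln\frac2{p^2}+\ln\frac6\delta\big)$.

Condition on such a $q$. The input to $\B$ is i.i.d.\ from $\D_q$, and
$\RU(\cH;\D_q)\le2\eta+\epsilon/3$ by \eqref{eq:relabel}. With probability more than $1-\delta/2$ we
get $\RU(h_2;\D_q)\le2\eta+2\epsilon/3$, and then $\RU(h_2;\D)\le3\eta+\epsilon$ by
\eqref{eq:relabel}.
\end{proof}

\section{A supervised robust learner}\label{app:supervised}

This appendix is needed only for Theorem~\ref{thm:explicit}. The learner and its leave-one-out
analysis are due to Hanneke and Shaeiri \cite{HS}, and the passage to high probability is that of
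\cite{ACSZ}. We can afford a constant factor in front of the optimal risk, which allows a condensed
presentation. We use Sauer's lemma \cite{Sauer}: a class of VC dimension $k$ induces at most
$\binom m{\le k}$ labelings of any $m$ points.

Fix a rule $\RERM$ that maps each finite multiset of examples to a hypothesis in $\cH$ with the fewest
robust errors on it. For a sample $S$, let $f_S$ be the pointwise majority vote of $\RERM$ over all
$2^{|S|}$ subsamples of $S$, with ties broken toward $1$. Given $2m$ examples, let $f_t$ be this
classifier for the first $t$ of them. The learner $\B$ returns the majority vote $f$ of
$f_m,\dots,f_{2m-1}$.

\begin{proposition}\label{prop:supervised}
Let $k=\VC(\cH)$ and $\alpha=8e^7$. For every distribution $P$, with probability at least $1-\delta$
over $2m$ i.i.d.\ examples from $P$,
\[
\RU(f;P)\le\alpha\,\RU(\cH;P)+\frac{240k+8\ln(1/\delta)}m .
\]
\end{proposition}

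\begin{proof}
Fix $h^*\in\cH$, and let $L$ be its number of robust errors on all $2m$ examples.

\smallskip\noindent\emph{Leave-one-out errors.}
Let $S$ consist of the first $t$ examples, and let $S^{-i}$ omit the $i$th. Let $J$ be the set of
$i\le t$ with $\ell_\U(f_{S^{-i}};x_i,y_i)=1$. We claim that
\begin{equation}\label{eq:loo}
|J|\le60k+7L .
\end{equation}
For each $i\in J$ choose $z_i\in\U(x_i)$ with $f_{S^{-i}}(z_i)\ne y_i$. Let $T$ be a uniformly random
subset of $\{1,\dots,t\}$, let $h_T$ be the output of $\RERM$ on the examples indexed by $T$, and put
$K_T=\{i\in J:h_T(z_i)\ne y_i\}$. For a fixed set $K\subseteq J$, the variable
$(3/2)^{|K\setminus T|}(1/2)^{|K\cap T|}$ has mean $1$. Summing over the possible values of $K_T$,
and using Sauer's lemma and \eqref{eq:binom}, we get
\[
\E_T\big[(3/2)^{|K_T\setminus T|}(1/2)^{|K_T\cap T|}\big]\le\binom{|J|}{\le k}\le20^ke^{|J|/20}.
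\]
For $i\in J$, at least half of the sets $T\not\ni i$ have $i\in K_T$, so
$\E_T|K_T\setminus T|\ge|J|/4$. On its own subsample $h_T$ makes no more robust errors than $h^*$,
so $\E_T|K_T\cap T|\le L/2$. Jensen's inequality now gives
\[
\frac{|J|}4\ln\frac32-\frac L2\ln2\le k\ln20+\frac{|J|}{20}.
\]
This implies \eqref{eq:loo}, since $\ln\frac32>0.4$, $\ln2<0.7$ and $\ln20<3$.

\smallskip\noindent\emph{High probability.}
Let $M_t=\ell_\U(f_{t-1};x_t,y_t)$, and put
\[
M=\sum_{t=m+1}^{2m}M_t,\qquad r=\sum_{t=m}^{2m-1}\RU(f_t;P).
\]
A perturbation that fools $f$ fools at least half of its voters, so $\RU(f;P)\le2r/m$. By
\eqref{eq:drift} with $W_j=2^{-(M_{m+1}+\dots+M_{m+j})}$ and $c_j=\RU(f_{m+j};P)/2$, we have
$\E[2^{-M}e^{r/2}]\le1$.

For $t>m$, condition on the multiset of the first $t$ examples and on each later example. This
determines $L$ and $M_{t+1},\dots,M_{2m}$, and leaves the $t$th example uniform in the multiset. By
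\eqref{eq:loo}, the conditional mean of $2^{M_t}$ is at most $1+(60k+7L)/t\le e^{(60k+7L)/m}$. Using
this for $t=m+1,\dots,2m$ in turn, and then the fact that $L$ is binomial,
\[
\E2^M\le\E e^{60k+7L}\le\exp\big(60k+2me^7\,\RU(h^*;P)\big).
\]
Take the infimum over $h^*$. By the Cauchy--Schwarz inequality,
\[
\E e^{r/4}\le\big(\E[2^{-M}e^{r/2}]\;\E2^M\big)^{1/2}\le\exp\big(30k+me^7\,\RU(\cH;P)\big),
\]
and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $\gamma=\epsilon/(2\alpha+2)$. Choose $m_l=2n$ by Proposition~\ref{prop:count} so that
$\err(h_1)\le\gamma$ with probability at least $1-\delta/2$, and condition on such an $h_1$. Then
$\RU(\cH;\D_{h_1})\le\gamma$ by \eqref{eq:relabel}. Take $m_u=2m$ with
$m=\lceil(480\,\VC(\cH)+16\ln(4/\delta))/\epsilon\rceil$. By Proposition~\ref{prop:supervised},
$\RU(h_2;\D_{h_1})\le\alpha\gamma+\epsilon/2$ with probability at least $1-\delta/4$. In that event,
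\eqref{eq:relabel} gives $\RU(h_2;\D)\le(\alpha+1)\gamma+\epsilon/2=\epsilon$.
\end{proof}

\end{document}
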